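# A Short Proof of the Performance Bounds for Robust Temporal Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Fused Lasso based Robust Temporal Smoothness (FRoTS) splits a multi-task weight matrix into a temporal part and an outlier part. The main theorem of Zhou et al. (2023) bounds its prediction error and its outlier estimation error under a restricted eigenvalue assumption. We show that this assumption is never satisfied, so the theorem as printed is vacuously true and has a two-line proof. We then prove the same two bounds by a short argument that does not use this defect. We keep the Gaussian model, the normalized full-rank design and the inequalities of the assumption, but impose those inequalities on a different cone, which always contains the estimation error. The constants and the confidence level are at least as good as the published ones. The corrected assumption holds exactly when the penalty identifies every decomposition with the given sparsity pattern. Some correction is necessary, because for admissible regularization parameters the estimated outlier part can be identically zero.

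## Introduction

Multi-task models for longitudinal data treat each time point as a task and penalize differences between neighboring tasks, often with the fused Lasso (Tibshirani et al. 2005). To tolerate outlier tasks, a column-sparse matrix can be added to the structured weight matrix. In (Chen, Zhou, and Ye 2011), the structured part has low rank. In (Gong, Ye, and Zhang 2012), it is row-sparse. In (Zhou et al. 2023), it is temporally smooth, which gives the FRoTS framework.

The main theoretical result for FRoTS is Theorem 3 of (Zhou et al. 2023). The published route first establishes an oracle inequality against every pair of matrices, and then applies a restricted eigenvalue assumption modeled on (Bickel, Ritov, and Tsybakov 2009). We know of no other proof. The details are in an online appendix that we have not consulted, so our comparisons refer to the published text.

The difficulty with that assumption is that the errors of the two parts may cancel. In (Gu and Banerjee 2016), the authors show for general superposition models that cancellation rules out a restricted eigenvalue condition; see also (McCoy and Tropp 2014). We observe that the cone used for FRoTS, whenever it is nonempty, contains a cancelling pair. This settles the printed theorem but says nothing about the estimator, so we also give a proof with content.

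Our idea is to use the cancelling directions. Moving weight from one part to the other leaves the loss unchanged, and this locates the error in an explicit cone without any probability. We then freeze the temporal part and vary only the outlier part. Freezing one block is a known device, used in (Dalalyan and Thompson 2019) for robust regression and in (Duan and Wang 2023) for multi-task learning. The first-order comparison is standard for the Lasso (Koltchinskii, Lounici, and Tsybakov 2011). Our identifiability criterion is a null space property in the sense of (Cohen, Dahmen, and DeVore 2009).

The main contributions of this work are as follows:

- We prove the theorem as printed by showing that its hypothesis is inconsistent. We also show that no consistent condition on the design and sparsity pattern alone can replace that hypothesis when an outlier is present.
- After correcting the cone, we prove both bounds from two comparisons of the objective and Markov's inequality. The proof needs no oracle inequality and no lemma from earlier work.
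- We characterize when the corrected assumption holds, and give explicit constants and examples.

**Notations:** For a matrix $A$ with columns $a_i$, $\|A\|_1$ is the sum of its absolute entries, $\|A\|_F$ is its Frobenius norm, and $\|A\|_{2,1}=\sum_i\|a_i\|$. For a set $S$ of entries or columns, $A_S$ agrees with $A$ on $S$ and vanishes elsewhere. The matrix $H\in\mathbb R^{m\times(m-1)}$ takes differences: the $i$-th column of $AH$ is $a_i-a_{i+1}$. We put $F=H^T$, so $\|F\|_F=\sqrt{2(m-1)}$.

## The FRoTS Framework

There are $m\ge2$ tasks, with data $X_i\in\mathbb R^{d\times n}$ and $y_i\in\mathbb R^n$. FRoTS returns a minimizer $(\hat P,\hat R)$, over pairs of $d\times m$ matrices, of

$$\frac1{mn}\sum_{i=1}^m\|X_i^T(p_i+r_i)-y_i\|^2+\Omega(P,R),\qquad \Omega(P,R)=\lambda_1\|PH\|_1+\lambda_2\|R\|_{2,1},\tag{1}$$

where $\lambda_1,\lambda_2>0$. The published choice of parameters is, for some $t>0$,

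$$\sqrt2\,\lambda_1(m-1)\ge\alpha,\qquad \lambda_2\ge\alpha,\qquad \alpha=\frac{2\sigma}{mn}\sqrt{dm+t}.\tag{2}$$

## Theoretical Analysis

All proofs are given in the Appendix.

### Basic Assumption

Throughout, $y_i=X_i^Tw_i^\star+\delta_i$, where the noise entries are independent $N(0,\sigma^2)$ and $W^\star=P^\star+R^\star$. Each $X_iX_i^T$ is positive definite with unit diagonal. The matrix $P^\star H$ has at most $r$ nonzero entries and $R^\star$ has at most $c$ nonzero columns, where $1\le r\le d(m-1)$ and $1\le c\le m$. These are the conditions of (Zhou et al. 2023). Define the prediction norm by

$$\|A\|_X^2=\frac1{mn}\sum_{i=1}^m\|X_i^Ta_i\|^2,$$

and write $\langle\cdot,\cdot\rangle_X$ for its inner product. We also write $\hat W=\hat P+\hat R$.

### The Theorem as Printed

**Assumption 1** (Zhou et al. 2023). *Let $J$ be the set of nonzero columns of $R^\star$, and let $\beta>0$. The minima*

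$$k_1=\min\frac{\|U+V\|_X}{\|F\|_F\|U\|_F},\qquad k_2=\min\frac{\|U+V\|_X}{\|V_J\|_F},\tag{3}$$

*taken over all $U\ne0$ and $V\ne0$ with $\|V_{J^c}\|_{2,1}\le\beta\|V_J\|_{2,1}$, are positive scalars.*

The published notation also allows $J$ to range over all sets of at most $c$ columns. Our argument covers that reading too.

**Theorem 1** (Theorem 3 of Zhou et al. 2023). *Under (2) and Assumption 1, with probability at least $1-\exp(-\frac12(t-dm\log(1+\frac1{dm})))$,*

$$\|\hat W-W^\star\|_X^2\le b^2,\qquad b=\frac{2\lambda_1\sqrt{m-1}}{k_1}+\frac{2\lambda_2\sqrt c}{k_2},\tag{4}$$

$$\|\hat R-R^\star\|_{2,1}\le\frac{\sqrt c\,(\beta+1)}{k_2}\,b.\tag{5}$$

Our proof shows that Assumption 1 never holds. The next result explains why this cannot be avoided.

**Proposition 1.** *If $\lambda_2>2\sqrt d\,\lambda_1$, then $\hat R=0$ for all data.*

Such parameters are allowed by (2). For them, the left side of (5) equals $\|R^\star\|_{2,1}$, which can be made arbitrarily large without changing the design or the sparsity pattern. Hence, when an outlier is present, no satisfiable condition on the design and the pattern alone can supply constants for (5) over the whole range (2). A usable assumption must involve $\lambda_1$ and $\lambda_2$.

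### The Theorem with a Corrected Cone

Fix a set $Q$ of at most $r$ entries containing the support of $P^\star H$. Fix a set $J$ with $1\le|J|\le c$ containing the nonzero columns of $R^\star$. Define

$$N(U,V)=\lambda_1\big(\|(UH)_{Q^c}\|_1-\|(UH)_Q\|_1\big)+\lambda_2\big(\|V_{J^c}\|_{2,1}-\|V_J\|_{2,1}\big),$$

$$\mathcal D=\{(U,V):N(U,V)\le\lambda_2\|U+V\|_{2,1}\}.$$

If $PH$ is supported on $Q$ and $R$ on $J$, the triangle inequality gives

$$\Omega(P+U,R+V)-\Omega(P,R)\ge N(U,V).\tag{6}$$

**Assumption 2.** *There are $k_1,k_2,\beta>0$ such that every $(U,V)\in\mathcal D$ satisfies*

$$k_1\|F\|_F\|U\|_F\le\|U+V\|_X,\qquad k_2\|V_J\|_F\le\|U+V\|_X,\qquad k_2\|V_{J^c}\|_{2,1}\le\beta\sqrt c\,\|U+V\|_X.\tag{7}$$

Assumption 1 asserts these same inequalities on its own cone. The first two are (3), and the third follows from its cone condition and $\|V_J\|_{2,1}\le\sqrt c\,\|V_J\|_F$. We have changed only the set on which they are required.

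**Theorem 2.** *Let Assumption 2 hold and let $\lambda_2\ge\alpha$. With probability at least $1-e^{-t/2}$, every minimizer of (1) satisfies*

$$\|\hat W-W^\star\|_X\le b_0,\qquad \|\hat R-R^\star\|_{2,1}\le\frac{\sqrt c\,(\beta+1)}{k_2}\,b_0,\qquad b_0=\frac{\lambda_1}{k_1}+\frac{5\lambda_2\sqrt c}{4k_2}.$$

*Since $b_0\le b$, both (4) and (5) hold with at least the probability in Theorem 1.*

In particular, the factor $\sqrt{m-1}$ in (4) is not needed. The next theorem shows that Assumption 2 asks only for identifiability.

**Theorem 3.** *The following are equivalent:*

*(a) Assumption 2 holds for some $k_1,k_2,\beta>0$.*

*(b) $N(-A,A)>0$ for every $A\ne0$.*

*(c) Every pair $(P,R)$, with $PH$ supported on $Q$ and $R$ on $J$, is the unique minimizer of $\Omega$ among pairs with the same sum.*

*In that case, let $\mu=\min_{A\ne0}N(-A,A)/(\lambda_2\|A\|_{2,1})$ and $\kappa=\min_{A\ne0}\|A\|_X/\|A\|_F$. One may take*

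$$k_1=\frac{\mu\kappa}{2\sqrt m\,\|F\|_F},\qquad k_2=\frac{\mu\kappa}{(2+\mu)\sqrt m},\qquad\beta=1.$$

*For example, these conditions hold if $Q=\emptyset$, $2|J|<m$ and $\lambda_1>|J|\lambda_2$.*

The example describes a model that is constant in time apart from a minority of outlier tasks. All three synthetic weight matrices in (Zhou et al. 2023) have this form.

## Possible Application and Extension

Theorem 2 yields outlier detection, as in Theorem 4 of (Zhou et al. 2023). Let $\tau$ be the right side of (5). On the event of Theorem 2, $\|\hat r_j-r_j^\star\|\le\tau$ for all $j$. If every nonzero column of $R^\star$ has norm greater than $2\tau$, then $\{j:\|\hat r_j\|>\tau\}$ is exactly the set of outlier tasks.

One might instead read Assumption 1 as asserting (7) only for the realized error $(\hat P-P^\star,\hat R-R^\star)$. Our proof covers that reading under two numerical restrictions, but the unrestricted statement is false.

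**Proposition 2.** *Assume (2), and fix $k_1,k_2,\beta>0$ with $k_2\le(mn)^{-1/2}$. If $\lambda_2\le4\sqrt{m-1}\,\lambda_1$, then with probability at least $1-e^{-t/2}$, every minimizer whose error satisfies (7) obeys (4) and (5). Without the upper bound on $\lambda_2$, the error can satisfy (7) and violate (4) with probability arbitrarily close to one.*

## Conclusion

The printed performance theorem for FRoTS holds vacuously. Its two bounds hold non-vacuously, by a short proof, once its cone is replaced by one that contains the error. The corrected assumption is equivalent to identifiability of the decomposition. We do not claim that the bounds are rate optimal. Step 3 below shows that per-task least squares has prediction error at most $b_0$ on the same event, so demonstrating a gain from temporal smoothness requires a finer analysis.

## Appendix

When $J\neq\emptyset$, let $Z$ be a matrix with a single entry $1$, placed in a column of $J$, and zeros elsewhere.

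### Proof of Theorem 1

If $J=\emptyset$, no pair is admissible in (3), so the minima do not exist. Otherwise $(U,V)=(-Z,Z)$ is admissible and makes both ratios zero. Thus Assumption 1 never holds, and the implication is true. ∎

### Proof of Theorem 2

Write $U=\hat P-P^\star$, $V=\hat R-R^\star$, $\Delta=U+V$ and $E=\|\Delta\|_X$.

**Step 1: two test pairs.** The pair $(0,Z)$ lies in $\mathcal D$, so (7) gives $k_2\le\|Z\|_X=(mn)^{-1/2}$. The pair $(-Z,Z)$ violates (7), so it lies outside $\mathcal D$. Hence $0<N(-Z,Z)\le2\lambda_1-\lambda_2$, that is, $\lambda_2<2\lambda_1$.

**Step 2: the error lies in the cone.** The pairs $(\hat P,\hat R)$ and $(P^\star,R^\star+\Delta)$ have the same sum, hence the same loss. By optimality,

$$\Omega(\hat P,\hat R)\le\Omega(P^\star,R^\star+\Delta)\le\Omega(P^\star,R^\star)+\lambda_2\|\Delta\|_{2,1}.$$

By (6), $(U,V)\in\mathcal D$, so it satisfies (7).

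**Step 3: the noise.** Let $\bar W$ be the least squares estimate. The loss of a matrix $W$ is $\|W-\bar W\|_X^2$ plus a constant. Put $\varepsilon=\|\bar W-W^\star\|_X$. The vector $X_i^T(\bar w_i-w_i^\star)$ is the orthogonal projection of $\delta_i$ onto a $d$-dimensional space, so $\xi=mn\varepsilon^2/\sigma^2$ has the $\chi^2_{dm}$ law. Since $\mathbb E\,e^{\xi/4}=2^{dm/2}$, Markov's inequality gives

$$\Pr\{\xi>2(dm+t)\}\le2^{dm/2}e^{-(dm+t)/2}\le e^{-t/2}.$$

Outside this event, Step 1 gives $\varepsilon\le\alpha\sqrt{mn/2}\le\lambda_2/(\sqrt2\,k_2)$.

**Step 4: varying the outlier part.** Keep $\hat P$ fixed and, for $0<s<1$, replace $\hat R$ by

$$\hat R-s\Delta=(1-s)\hat R+s(R^\star-U).$$

The loss changes by $-2s\langle\hat W-\bar W,\Delta\rangle_X+s^2E^2$. By convexity, the penalty increases by at most

$$s\lambda_2\big(\|R^\star-U\|_{2,1}-\|\hat R\|_{2,1}\big)\le s\lambda_2\big(\|U\|_{2,1}+\|V_J\|_{2,1}\big),$$

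where we used $\|R^\star\|_{2,1}\le\|\hat R\|_{2,1}+\|V_J\|_{2,1}$. The total change is nonnegative. Divide by $s$, let $s\to0$, and note that $\langle\hat W-\bar W,\Delta\rangle_X\ge E^2-\varepsilon E$. Since $\sqrt m\le\|F\|_F$, Cauchy–Schwarz and (7) give

$$2E^2-2\varepsilon E\le\lambda_2\big(\sqrt m\,\|U\|_F+\sqrt c\,\|V_J\|_F\big)\le\Big(\frac{\lambda_2}{k_1}+\frac{\lambda_2\sqrt c}{k_2}\Big)E.$$

Therefore

$$E\le\frac{\lambda_2}{2k_1}+\Big(\frac1{\sqrt2}+\frac{\sqrt c}2\Big)\frac{\lambda_2}{k_2}\le\frac{\lambda_2}{2k_1}+\frac{5\lambda_2\sqrt c}{4k_2}.\tag{8}$$

As $\lambda_2<2\lambda_1$, this gives $E\le b_0$. Finally, by (7),

$$\|V\|_{2,1}\le\sqrt c\,\|V_J\|_F+\|V_{J^c}\|_{2,1}\le\frac{\sqrt c\,(\beta+1)}{k_2}\,E.\qquad∎$$

The remaining proofs are not needed for Theorems 1 and 2.

### Proof of Proposition 1

We have $\|RH\|_1\le2\|R\|_1\le2\sqrt d\,\|R\|_{2,1}$. So if $R\ne0$, the pair $(P+R,0)$ has the same loss as $(P,R)$ and a strictly smaller penalty. ∎

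### Proof of Theorem 3

*(a) ⇒ (b).* If $N(-A,A)\le0$, then $(-A,A)\in\mathcal D$, and (7) forces $A=0$.

*(b) ⇒ (a).* By homogeneity and compactness, $\mu>0$. For $(U,V)\in\mathcal D$, the triangle inequality gives

$$\mu\lambda_2\|U\|_{2,1}\le N(U,-U)\le N(U,V)+\lambda_2\|U+V\|_{2,1}\le2\lambda_2\|U+V\|_{2,1}.$$

Thus $\|U\|_{2,1}\le(2/\mu)\|U+V\|_{2,1}$ and $\|V\|_{2,1}\le(1+2/\mu)\|U+V\|_{2,1}$. Now use $\|U+V\|_{2,1}\le\sqrt m\,\|U+V\|_X/\kappa$ and $\|\cdot\|_F\le\|\cdot\|_{2,1}$ to obtain (7) with the stated constants.

*(b) ⇔ (c).* Inequality (6) shows that (b) implies (c). Conversely, given $A\ne0$, put $R=-A_J$ and choose $P$ with $PH=(AH)_Q$ by taking cumulative sums. Then $N(-A,A)=\Omega(P-A,R+A)-\Omega(P,R)$, which is positive by (c).

*The example.* Put $T=\|AH\|_1$ and $\nu=\min_i\|a_i\|$. Every column satisfies $\nu\le\|a_i\|\le\nu+T$, so

$$N(-A,A)\ge(\lambda_1-|J|\lambda_2)\,T+\lambda_2(m-2|J|)\,\nu.$$

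This is positive unless $T=\nu=0$, which means $A=0$. ∎

### Proof of Proposition 2

Steps 3 and 4 derive (8) using only $\lambda_2\ge\alpha$, the bound $k_2\le(mn)^{-1/2}$, and (7) for the error. If $\lambda_2\le4\sqrt{m-1}\,\lambda_1$, the right side of (8) is at most $b$. This gives (4), and (5) follows as before.

For the counterexample, take $m=51$, $n=d=10^6$ and $X_i=I$. Then $\|A\|_X=\kappa\|A\|_F$ with $\kappa=(mn)^{-1/2}$. Set

$$\lambda_1=1,\quad\lambda_2=3\sqrt d,\quad c=1,\quad r=50d,\quad k_1=\kappa/20,\quad k_2=\kappa.$$

Let $p^\star_{ji}=2(-1)^i\kappa^{-2}$ and $R^\star=\eta Z$. Let $\sigma,\eta\to0$ with $t$ fixed, so that (2) eventually holds and $\bar W\to P^\star$ in probability.

By Proposition 1, $\hat R=0$. Hence $\hat P$ minimizes $\kappa^2\|P-\bar W\|_F^2+\|PH\|_1$, and it depends continuously on $\bar W$. At $\bar W=P^\star$, the minimizer shrinks each entry toward zero by $\kappa^{-2}$ in the 49 interior columns and by $\kappa^{-2}/2$ in the two end columns. Indeed, the signs of that matrix still alternate, and its gradient vanishes.

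So $U$ and $U+V$ converge in probability to a common limit whose $X$-norm is at least $7\sqrt d/\kappa=7000/\kappa$. Meanwhile $V=-\eta Z$ tends to zero and is supported on $J$. Since $k_1\|F\|_F=\kappa/2$, the error satisfies (7) with probability tending to one. But $b=(40\sqrt{50}+6000)/\kappa<6300/\kappa$, so (4) fails with probability tending to one. ∎
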